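\documentclass[reqno,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}

\begin{document}

\title{Sharp bounds for the derivatives of the R\'enyi entropy with respect to its order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We determine how far the R\'enyi entropy on $N\ge3$ events can be from convexity in its order $\alpha$. For every $\alpha>0$, the 2nd derivative is maximized and minimized only by distributions with one large probability and $N-1$ equal ones. As $N\to\infty$, its minimum is equivalent to an explicit negative multiple of $\log N$, $\log^3N$ or $\log^2N$ for fixed $\alpha\in(0,1)$, $\alpha=1$ or $\alpha>1$, respectively. At $\alpha=0$ the minimum over positive distributions is $-N+1+2\log N+o(1)$. For fixed $\alpha>0$, all extremizers of the $k$th derivative have the same form for all but finitely many pairs $k,N\ge3$. We find the exact asymptotics of its extreme values as $N\to\infty$ with $k$ fixed, and as $k\to\infty$ uniformly in $N$.

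\medskip
\noindent\textbf{Keywords:} Discrete distribution, R\'enyi entropy, Convexity, Cumulants, Sharp bounds.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 94A17, 60E15, 60E10.

\section{Introduction}

Let $N\ge3$, and let $p=(p_1,\ldots,p_N)$ be a probability vector. Its R\'enyi entropy \cite{Renyi} of order $\alpha>0$ is
$$
\cH_\alpha(p)=\frac1{1-\alpha}\log\left(\sum_{i=1}^Np_i^\alpha\right),
$$
where the value at $\alpha=1$ is defined by continuity and equals the Shannon entropy. We write $\cH^{(k)}_\alpha(p)$ for the $k$th derivative in $\alpha$ and study its extreme values
$$
D_k^+(\alpha,N)=\max_p\cH^{(k)}_\alpha(p),\qquad D_k^-(\alpha,N)=\min_p\cH^{(k)}_\alpha(p).
$$
The number $(-1)^k(k+1)\cH_1^{(k)}(p)$ is the $(k+1)$th cumulant of the information content, that is, of the variable equal to $-\log p_i$ with probability $p_i$; see, e.g., \cite{BNW}. So the case $\alpha=1$ is the problem of the extreme values of these cumulants. We call $p$ a \emph{spike distribution} if, up to a permutation,
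\begin{equation}\label{spike}
p=\frac{(1,e^{-y},\ldots,e^{-y})}{1+(N-1)e^{-y}},\qquad 0<y<\infty.
\end{equation}

The R\'enyi entropy is non-increasing in $\alpha$ but need not be convex. A counterexample of Schaffner, which is a spike distribution with $N=20$, appears in the corrigendum to \cite{Zyc}. Buryak and Mishura \cite{BM} studied the 2nd derivative. They showed that local extrema of $\cH_0''(p)$ occur at vectors with at most two different probabilities, that $\cH_0''(p)$ can be negative, and that for fixed $N$ it is bounded from below but not from above. They did not determine the infimum. The closest sharp result is due to Reeb and Wolf \cite[Theorem~8]{RW}: the variance of the information content is maximized only by a spike distribution, and the maximum is $\frac14\log^2(N-1)+O(1)$. This is the case $k=1$, $\alpha=1$ of our problem. Spike distributions also form part of the boundary of the joint range of two R\'enyi entropies \cite{HT,Har}. Higher cumulants can be bounded by general moment inequalities, see \cite{Zhang}, but these do not give the extreme values.

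In the present paper we treat all derivatives of order $k\ge2$. For $k=2$ we prove that the maximum and the minimum are attained only at spike distributions, for every $N\ge3$ and $\alpha>0$. The size of the minimum depends strongly on $\alpha$: it is of order $N$ at the origin, $\log N$ on $(0,1)$, $\log^3N$ at the point 1, and $\log^2N$ beyond it. The first of these four results is the sharp form of the lower bound in \cite[Lemma~2.6]{BM}. For $k\ge3$ and fixed $\alpha>0$ we prove that all extremizers are spike distributions, with at most finitely many exceptional pairs $(k,N)$. We also find the exact asymptotics of $D_k^\pm(\alpha,N)$ when either $N$ or $k$ grows. Finally, for disturbed uniform distributions we give the best bounds that do not depend on $N$.

Two facts are responsible for the results with $k\ge3$. The sum $\sum p_i^z$ has no zeros in an explicit sector of the complex plane, and only spike distributions produce zeros on its boundary. Also, the cumulant generating function of any variable with values in $[0,1]$ is an average of those of Bernoulli variables. The proof of the second fact follows the classical exponential representation of functions with positive imaginary part \cite{AD}, together with the observation that the boundary argument is monotone. The passage from zeros to high derivatives is the usual contour method \cite{FS}.

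Section \ref{sec2} deals with the 2nd derivative, Section \ref{sec3} with the higher ones, and Section \ref{sec4} with robustness. The results on bounded random variables are proved in the Appendix.

\section{Extreme values of the 2nd derivative}\label{sec2}

Throughout the paper, $M=N-1$ and $L=\log M>0$.

\subsection{The form of the derivatives and the conditions of extremum}

It is convenient to enlarge the set of distributions. Let $\Sigma_N$ be the set of measures of total mass $M$ on $[0,\infty]$. For $\sigma\in\Sigma_N$ put
$$
Z(z)=1+\int e^{-zy}\,\sigma(dy),\qquad \re z>0,
$$
where $e^{-z\infty}=0$, and let $g=\log Z$ near the positive half-axis. A vector $p$ with $p_1=\max_ip_i$ corresponds to $\sigma=\sum_{i\ge2}\delta_{\log(p_1/p_i)}$, and then
\begin{equation}\label{Hg}
\cH_\alpha(p)=\frac{g(\alpha)-\alpha g(1)}{1-\alpha}=g(1)+\frac{g(\alpha)-g(1)}{1-\alpha}.
\end{equation}
Therefore, for $k\ge1$ we have $\cH_\alpha^{(k)}(p)=\Lambda g$, where
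\begin{equation}\label{Lambda}
\Lambda h=\frac{d^k}{dz^k}\,\frac{h(z)-h(1)}{1-z}\bigg|_{z=\alpha}
=-\int_0^1s^kh^{(k+1)}(1+s(\alpha-1))\,ds.
\end{equation}
The linear functional $\Lambda$ vanishes on affine functions.

The set $\Sigma_N$ is weakly compact, and $\Lambda g$ is continuous in $\sigma$ for $\alpha>0$. We call $\sigma$ \emph{extremal} if it maximizes or minimizes $\Lambda g$ on $\Sigma_N$. Distribution \eqref{spike} corresponds to the \emph{spike measure} $M\delta_y$, $0<y<\infty$. Thus, if all extremal measures are spike measures, then $D_k^\pm(\alpha,N)$ are the extrema over $\Sigma_N$ and are attained only at spike distributions.

\begin{lemma}\label{var}
Let $\alpha>0$, $k\ge1$, and let $\sigma$ be extremal. Put
$$
\psi(y)=\Lambda\left[\frac{e^{-zy}}{Z(z)}\right],\quad y\in\mathbb R,\qquad \psi(\infty)=0.
$$
Let $\lambda$ be the maximum of $\psi$ on $[0,\infty]$ if $\sigma$ is a maximizer, and the minimum if it is a minimizer. Then
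\begin{itemize}
\item[$(i)$] $\psi=\lambda$ on $\supp\sigma$, $\psi(0)=-M\lambda$ and $\psi'(0)=0$.
\item[$(ii)$] If $\lambda\ne0$, then $\supp\sigma\subset(0,\infty)$.
\item[$(iii)$] If $\supp\sigma$ contains two points $0<y_1<y_2<\infty$, then $\psi'$ has at least four different zeros in $[0,y_2]$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\psi$ is continuous on $[0,\infty]$ by \eqref{Lambda}. The derivative of $\Lambda g$ along $(1-\varepsilon)\sigma+\varepsilon M\delta_y$ at $\varepsilon=0$ equals $M\psi(y)-\int\psi\,d\sigma$. At a maximizer it is non-positive for every $y$, and at a minimizer it is non-negative. Hence $\psi=\lambda$ on $\supp\sigma$, and $\psi'=0$ on $\supp\sigma\cap(0,\infty)$. Moreover,
$$
\psi(0)+\int\psi\,d\sigma=\Lambda[1]=0,\qquad
\psi'(0)+\int_{[0,\infty)}\psi'\,d\sigma=\Lambda[-z]=0.
$$
These equalities read $\psi(0)+M\lambda=0$ and $(1+\sigma\{0\})\psi'(0)=0$, which gives $(i)$. If $\lambda\ne0$, then neither $\psi(0)$ nor $\psi(\infty)$ equals $\lambda$, whence $(ii)$. The zeros in $(iii)$ are $0$, $y_1$, $y_2$ and, by Rolle's theorem, a point of $(y_1,y_2)$.
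\end{proof}

\subsection{Extremal distributions for the 2nd derivative}

For the spike measure $M\delta_y$ put $\theta=\theta(z)=Me^{-zy}/(1+Me^{-zy})$. Then
\begin{equation}\label{gder}
g'=-y\theta,\qquad g''=y^2\theta(1-\theta),\qquad g'''=-y^3\theta(1-\theta)(1-2\theta).
\end{equation}

\begin{theorem}\label{second}
For all $N\ge3$ and $\alpha>0$ we have $D_2^-(\alpha,N)<0<D_2^+(\alpha,N)$, and both values are attained only at spike distributions.
\end{theorem}

\begin{proof}
On the segment between $1$ and $\alpha$ we have $\theta>1/2$ if $y$ is small and $\theta<1/2$ if $y$ is large. So the two inequalities follow from \eqref{Lambda} and \eqref{gder}.

Let $\sigma$ be extremal. Its support contains a point $y_1\in(0,\infty)$, since otherwise $g$ is constant and $\Lambda g=0$. By \eqref{Lambda},
$$
\psi(y)=\begin{cases}
Q(y)e^{-\alpha y}+ce^{-y},\quad \deg Q=2,&\text{if }\alpha\ne1,\\
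Q(y)e^{-y},\quad \deg Q=3,&\text{if }\alpha=1,
\end{cases}
$$
where $Q$ is a polynomial, and $\psi'$ has the same form. A function of this form has at most three real zeros counted with multiplicity: multiply it by $e^y$, differentiate and apply Rolle's theorem. By Lemma \ref{var}$(iii)$, $y_1$ is the only point of the support in $(0,\infty)$. If $\lambda=0$, then both $0$ and $y_1$ are multiple zeros of $\psi$, which is impossible. Hence $\lambda\ne0$ and $\sigma=M\delta_{y_1}$.
\end{proof}

\subsection{Behavior of the extreme values when the number of events grows}

At the origin we define $D_2^-(0,N)$ as the infimum of $\cH_0''(p)$ over vectors with positive coordinates. The corresponding supremum is infinite \cite[Lemma~2.6]{BM}.

\begin{theorem}\label{four}
Let $\alpha\ge0$ be fixed and $N\to\infty$. There are four regimes.
\begin{itemize}
\item[$(i)$] If $\alpha=0$, then $D_2^-(0,N)=-N+1+2\log N+o(1)$. More precisely, for every $N\ge3$ we have $D_2^-(0,N)=\min_{y\ge0}F(y)$, where
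$$
F(y)=\frac{M}{N^2}(y-N)^2-M+2\log N-2\log(1+Me^{-y}).
$$
\item[$(ii)$] If $0<\alpha<1$, then
$$
D_2^-(\alpha,N)\sim-\frac{2\log N}{\alpha(1-\alpha)^2},\qquad
D_2^+(\alpha,N)\sim\frac{\log^2N}{4\alpha^2(1-\alpha)}.
$$
\item[$(iii)$] If $\alpha=1$, then
$$
D_2^\pm(1,N)\sim\pm\frac{\log^3N}{18\sqrt3}.
$$
\item[$(iv)$] If $\alpha>1$, then
$$
D_2^-(\alpha,N)\sim-\frac{\log^2N}{4\alpha^2(\alpha-1)},\qquad
D_2^+(\alpha,N)\sim\frac{2\log N}{\alpha(\alpha-1)^2}.
$$
\end{itemize}
\end{theorem}

\begin{proof}
$(i)$ For distribution \eqref{spike} and $0\le\alpha<1$ we have, with $\theta=\theta(\alpha)$,
$$
\cH_\alpha''(p)=\frac{y^2\theta(1-\theta)}{1-\alpha}-\frac{2y\theta}{(1-\alpha)^2}+\frac{2(g(\alpha)-g(1))}{(1-\alpha)^3}.
$$
This expression is continuous in $(\alpha,y)$ and equals $F(y)$ at $\alpha=0$. Since $g(\alpha)\ge g(1)$ and $1-\theta\ge1/N$, it can be negative only for $y<2N/(1-\alpha)$. So the minimizing values of $y$ from Theorem \ref{second} have a finite limit point $y_0$ as $\alpha\to0+$. Passing to the limit, we get $\cH_0''(p)\ge F(y_0)$ for every positive $p$. This proves the exact formula.

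Further, $F(N)\le-M+2\log N$. For $y\ge N/2$ we have $F(y)\ge-M+2\log N-2Ne^{-N/2}$, and for $y\le N/2$ we have $F(y)\ge-3M/4$. The asymptotics follows.

In the remaining cases it suffices to consider spike distributions. Write $\alpha y=L+t$, so that $\theta(\alpha)=1/(1+e^t)$. The functions $|t|^j\theta(1-\theta)$, $j\le3$, are bounded.

$(iii)$ By \eqref{Lambda} and \eqref{gder}, uniformly in $t$,
$$
\cH_1''(p)=\tfrac13L^3\,\theta(1-\theta)(1-2\theta)+O(L^2).
$$
The extreme values of $\theta(1-\theta)(1-2\theta)$ on $[0,1]$ are $\pm1/(6\sqrt3)$.

$(ii)$, $(iv)$ Differentiation of \eqref{Hg} gives
$$
(1-\alpha)\cH_\alpha''=g''(\alpha)+2\cH_\alpha',\qquad
\alpha(\alpha-1)\cH_\alpha'=S-\cH_\alpha,
$$
where $S=g(\alpha)-\alpha g'(\alpha)$ is the Shannon entropy of the distribution $p_i^\alpha/\sum_jp_j^\alpha$. Both $S$ and $\cH_\alpha$ lie in $[0,\log N]$, so
$$
|\cH_\alpha'|\le\frac{\log N}{\alpha|1-\alpha|}.
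$$
Also, $0\le g''(\alpha)=\alpha^{-2}L^2\theta(1-\theta)+O(L)$ uniformly in $t$. Therefore the maximum of $(1-\alpha)\cH_\alpha''$ is $L^2/(4\alpha^2)+O(L)$, and its minimum is at least $-2\log N/(\alpha|1-\alpha|)$.

It remains to show that the last bound is asymptotically attained. For $\alpha<1$ take $t=-\sqrt L$. Then $g''(\alpha)\to0$ and $0\le g(1)\le g(\alpha)=O(\sqrt L)$, so $S\sim L$ and $\cH_\alpha=o(L)$. For $\alpha>1$ take $t=\sqrt L$. Then $g(\alpha)$, $g'(\alpha)$ and $g''(\alpha)$ tend to zero and $g(1)\sim(1-1/\alpha)L$, so $S\to0$ and $\cH_\alpha\sim L$. In both cases $(1-\alpha)\cH_\alpha''\sim-2L/(\alpha|1-\alpha|)$.
\end{proof}

\section{Extreme values of the higher derivatives}\label{sec3}

For general $k$, Rolle's theorem allows $\psi'$ to have $k+1$ zeros, so the proof of Theorem \ref{second} no longer applies. We shall find the limit form of $\psi$ instead. In this section $\alpha>0$ is fixed.

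\subsection{Complex zeros and a change of variables}

\begin{lemma}\label{sector}
Let $\sigma\in\Sigma_N$ and $z=a+ib$, where $0<b\le\pi a/L$. Then $Z(z)=0$ if and only if $b=\pi a/L$ and $\sigma=M\delta_{\pi/b}$.
\end{lemma}

\begin{proof}
Put $v(y)=\im\big((1+Me^{-zy})/z\big)$. Since $v'(y)=Me^{-ay}\sin by$, the maximum of $v$ on $[0,\infty]$ is attained only at $y=\pi/b$, and
$$
v(\pi/b)=(1-e^{L-\pi a/b})\im(1/z)\le0.
$$
Thus $\im(Z(z)/z)=M^{-1}\int v\,d\sigma$ can vanish only in the stated case. In that case $Z(z)=1+Me^{-L-i\pi}=0$.
\end{proof}

Introduce the notation
$$
\ell=\sqrt{L^2+\pi^2},\qquad \rho=\frac{\alpha L(L+i\pi)}{\ell^2},\qquad y_*=\frac{\pi}{\im\rho},
$$
$$
d=|1-\rho|=\frac{\sqrt{\pi^2+(1-\alpha)^2L^2}}{\ell}.
$$
The disc $|z-\alpha|\le\alpha\pi/\ell$ lies in the sector $|\im z|\le\pi\re z/L$ and touches its boundary only at $\rho$ and $\bar\rho$. We change the variables as follows:
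$$
z=\alpha(1-w/\ell),\qquad x=\alpha y/\ell.
$$
The disc becomes $|w|\le\pi$, the point $\rho$ becomes $w_*=\pi(\pi-iL)/\ell$, and $e^{-zy}=e^{-\ell x}e^{wx}$. Let $X$ be the value of $x$ when $y$ has the distribution $e^{-\alpha y}(\delta_0+\sigma)(dy)/Z(\alpha)$. Put
$$
m(w)=\E e^{wX}=\frac{Z(z)}{Z(\alpha)},\qquad u(w)=\frac d{1-z}.
$$
Writing $[w^k]$ for the coefficient of $w^k$ in the Laurent series at zero, we have
\begin{equation}\label{J}
\Lambda h=\frac{k!}{d}\left(-\frac\ell\alpha\right)^kJh,\qquad Jh=[w^k]\,u(w)\big(h(z)-h(1)\big).
\end{equation}
Note that $|u(w_*)|=1$. If $\alpha=1$, then $u(w)=\pi/w$. If $\alpha\ne1$ and $N\to\infty$, then, locally uniformly in $w$ and for all $k\ge1$,
\begin{equation}\label{u}
u(0)\to\sign(1-\alpha),\qquad u(w)-u(0)=O(1/\ell),\qquad \big|[w^k]u\big|\le(C/\ell)^k.
\end{equation}

We shall consider sequences of triples $(k,N,\sigma)$ with $k,N\ge3$, $\sigma\in\Sigma_N$ and $k+N\to\infty$. The index of the sequence is omitted, and constants do not depend on it. Call a sequence \emph{regular} if $k$ is constant or tends to $\infty$, and one of the following holds:
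\begin{itemize}
\item $N$ is constant and $\sigma$ converges weakly to some $\sigma_\infty$;
\item $N\to\infty$ and $X$ converges in distribution to some $X_\infty$ with values in $[0,1]$.
\end{itemize}
Every sequence has a regular subsequence, because
$$
\Prob(X>1+s)\le Me^{-\ell(1+s)}\le e^{-\ell s},\qquad s>0.
$$
Along a regular sequence $m$ converges locally uniformly to a function $m_\infty$. The convergence takes place in $\re w<\ell$ in the first case. In the second case, by the same tail bound, it takes place in the whole plane, and $m_\infty(w)=\E e^{wX_\infty}$.

\begin{lemma}\label{largek}
For a regular sequence with $k\to\infty$ there is $r>\pi$ such that eventually $r<\ell$ and one of two situations occurs.
\begin{itemize}
\item[$(i)$] The function $m_\infty$ has no zeros in $|w|\le r$, and $Jg=O(r^{-k})$.
\item[$(ii)$] Either $N$ is constant and $\sigma_\infty=M\delta_{y_*}$, or $N\to\infty$ and $X_\infty$ is Bernoulli with parameter $1/2$. Eventually $m$ has exactly two zeros $\omega,\bar\omega$ in $|w|\le r$. They tend to simple zeros of $m_\infty$, $|\omega|\ge\pi$, $\omega-w_*\to0$, and
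\begin{equation}\label{darboux}
Jg=-\frac2k\re\Big(\big(u(w_*)+o(1)\big)\omega^{-k}\Big).
\end{equation}
\end{itemize}
In both situations $u$ and $1/m$ are eventually uniformly bounded on $|w|=r$.
\end{lemma}

\begin{proof}
Suppose that $m_\infty$ has a zero in $|w|\le\pi$. If $N$ is constant, Lemma \ref{sector} shows that $\sigma_\infty=M\delta_{y_*}$ and that the zeros in this disc are $w_*$ and $\bar w_*$. Let $N\to\infty$. Since
$$
\im m_\infty(t+ib)=\E\, e^{tX_\infty}\sin bX_\infty,
$$
a zero $t+ib$ with $0<b\le\pi$ requires $bX_\infty\in\{0,\pi\}$ almost surely. So the zeros are $\pm i\pi$, and $X_\infty$ is Bernoulli with parameter $1/2$. In both cases the zeros are simple.

Whether or not such zeros exist, choose $r>\pi$ so close to $\pi$ that $r<\ell$, that $m_\infty$ has no zeros in $\pi<|w|\le r$, and that the pole of $u$ stays away from the circle $|w|=r$. The assertions about the zeros of $m$ now follow from Hurwitz's theorem and Lemma \ref{sector}.

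The number $Jg$ is the $k$th Taylor coefficient of
$$
G(w)=u(w)\log m(w)+(g(\alpha)-g(1))u(w).
$$
This function is analytic in the disc $|w|\le r$ with the radial cuts from $\omega$ and $\bar\omega$ to the circle removed; there are no cuts in situation $(i)$. Indeed, the pole of $u$ is real and corresponds to $z=1$, so it is removable for $G$.

On the circle, $\log m$ is uniformly bounded. To see this, divide $m$ by $(1-w/\omega)(1-w/\bar\omega)$ if there are zeros; the result converges uniformly in the closed disc to a function without zeros. The second term of $G$ is uniformly bounded on the circle after subtraction of a constant. This is clear if $N$ is constant or $\alpha=1$, and otherwise it follows from \eqref{u} and $|g(\alpha)-g(1)|\le\log N$.

Hence the circle contributes $O(r^{-k})$ to Cauchy's formula, which proves $(i)$. In situation $(ii)$ the jump of $G$ across each cut is $2\pi iu(w)$, so
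$$
Jg=-2\re\left(\omega^{-k}\int_1^{r/|\omega|}u(s\omega)s^{-k-1}\,ds\right)+O(r^{-k}).
$$
Since $u$ and $u'$ are uniformly bounded near the cuts, the integral equals $(u(w_*)+o(1))/k$. This gives \eqref{darboux}.
\end{proof}

\subsection{Asymptotics of the extreme values}

Denote by $\kappa_n$ the $n$th cumulant, and by $\beta_n(\theta)$ the $n$th cumulant of the Bernoulli distribution with parameter $\theta$. Thus
\begin{equation}\label{beta}
\beta_1(\theta)=\theta,\qquad \beta_{n+1}(\theta)=\theta(1-\theta)\beta_n'(\theta).
\end{equation}

\begin{theorem}\label{asymp}
Let $\alpha>0$ be fixed.
\begin{itemize}
\item[$(i)$] Let $k\ge3$ be fixed. Put
$$
n=k,\quad\gamma=\frac{(-1)^k}{\alpha^k(1-\alpha)}\quad\text{if }\alpha\ne1;\qquad
n=k+1,\quad\gamma=\frac{(-1)^k}{k+1}\quad\text{if }\alpha=1.
$$
Then, as $N\to\infty$,
$$
\frac{D_k^+(\alpha,N)}{\log^nN}\to\max_{0\le\theta\le1}\gamma\beta_n(\theta)>0,\qquad
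\frac{D_k^-(\alpha,N)}{\log^nN}\to\min_{0\le\theta\le1}\gamma\beta_n(\theta)<0.
$$
\item[$(ii)$] As $k\to\infty$, uniformly in $N\ge3$ and with $L=\log(N-1)$,
$$
D_k^\pm(\alpha,N)\sim\pm\frac{2\,(k-1)!\,(\pi^2+L^2)^{(k+1)/2}}{(\pi\alpha)^k\sqrt{\pi^2+(1-\alpha)^2L^2}}.
$$
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to argue along regular subsequences.

$(i)$ By \eqref{u}, $Jg\to\sign(1-\alpha)\kappa_k(X_\infty)/k!$ if $\alpha\ne1$. If $\alpha=1$, then $Jg\to\pi\kappa_{k+1}(X_\infty)/(k+1)!$ and $d=\pi/\ell$. In both cases \eqref{J} gives
$$
\ell^{-n}\Lambda g\to\gamma\kappa_n(X_\infty).
$$
By Lemma \ref{cumul}, this limit lies between $\min\gamma\beta_n<0$ and $\max\gamma\beta_n>0$. For spike measures with $\alpha y=L+t$ and $t$ fixed, $X_\infty$ is Bernoulli with parameter $1/(1+e^t)$. So both bounds are attained in the limit.

$(ii)$ Lemma \ref{largek} shows that $|Jg|\le(2+o(1))/(k\pi^k)$ for arbitrary measures. To attain this bound, consider the points
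$$
\omega=w_*(1+is),\qquad 0\le s\le k^{-2/3}.
$$
They lie on the tangent to the circle $|w|=\pi$ at $w_*$. For large $k$ the corresponding points $z$ are therefore positive multiples of $\rho$. By Lemma \ref{sector}, each such $\omega$ is a zero of $m$ for some spike measure. We have $|\omega|^k\sim\pi^k$, while $k\arg\omega$ runs through an interval of length $k\arctan k^{-2/3}\to\infty$. Hence $s$ can be chosen so that $u(w_*)\omega^{-k}$ is real and has a prescribed sign. For these spike measures \eqref{darboux} gives $Jg\sim\pm2/(k\pi^k)$, with either sign. It remains to apply \eqref{J}.
\end{proof}

\begin{remark}\label{limit}
The upper bounds in this proof hold on the whole of $\Sigma_N$. So the proof also describes any regular sequence of extremal measures. If $k\to\infty$, then situation $(ii)$ of Lemma \ref{largek} occurs. If $k$ is constant, then, by the equality case of Lemma \ref{cumul}, $X_\infty$ is Bernoulli with a parameter $\theta\in(0,1)$ that maximizes or minimizes $\beta_n$.
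\end{remark}

\subsection{Extremal distributions for the higher derivatives}

\begin{theorem}\label{higher}
Let $\alpha>0$ be fixed. For all but finitely many pairs $(k,N)$ with $k,N\ge3$, the values $D_k^+(\alpha,N)$ and $D_k^-(\alpha,N)$ are attained only at spike distributions.
\end{theorem}

\begin{proof}
Otherwise there is a regular sequence of extremal measures none of which is a spike measure. We use $\psi$ and $\lambda$ from Lemma \ref{var}. Assertions $(i)$--$(iii)$ of that lemma are preserved when $\psi$ and $\lambda$ are multiplied by the same non-zero real number. So we may take
$$
\psi(y)=a\,Z(\alpha)\,[w^k]\,u(w)\left(\frac{e^{-zy}}{Z(z)}-\frac{e^{-y}}{Z(1)}\right),
$$
where $a=1$ if $k$ is constant and $a=|\omega|^k$ if $k\to\infty$. All statements below concern sufficiently late terms of the sequence.

\emph{Case 1: $N$ is constant.} Then $k\to\infty$ and $\sigma\to M\delta_{y_*}$ by Remark \ref{limit}. The only singularities in $|w|\le r$ of the function under $[w^k]$ are the simple poles $\omega$ and $\bar\omega$. By the residue theorem,
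$$
\psi(y)=-2a\re\frac{u(\omega)e^{-\alpha(1-\omega/\ell)y}}{m'(\omega)\omega^{k+1}}+O(ar^{-k}).
$$
Since $\re z>0$ on $|w|=r$, the error bound is uniform in $y\ge0$ and holds for the first two derivatives as well. Along a subsequence, $\psi$ converges uniformly on $[0,\infty)$, together with two derivatives, to $\psi_\infty(y)=\re(ce^{-\rho y})$ with $c\ne0$. The condition $\psi_\infty'(0)=0$ yields
$$
\psi_\infty'(y)=c'e^{-y\re\rho}\sin(\pi y/y_*),\qquad c'\ne0.
$$
Hence $\psi_\infty$ takes the value $\psi_\infty(y_*)$ at no other point of $[0,\infty]$, and $\psi_\infty''(y_*)\ne0$.

Some points of $\supp\sigma$ tend to $y_*$, so $\lambda\to\psi_\infty(y_*)$. By uniform convergence, the whole support lies in a shrinking neighborhood of $y_*$. It consists of zeros of $\psi'$, and $\psi'$ is strictly monotone there. So $\sigma$ is a spike measure, a contradiction.

\emph{Case 2: $N\to\infty$.} We regard $\psi$ as a function of $x=\alpha y/\ell$ and transfer $\sigma$ to the $x$-axis. Then
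\begin{equation}\label{psix}
\psi(x)=e^{-\ell x}Q(x)-\eta\,\frac{Z(\alpha)}{Z(1)}\,e^{-\ell x/\alpha},
\end{equation}
where
$$
Q(x)=a\,[w^k]\frac{u(w)e^{wx}}{m(w)},\qquad \eta=a\,[w^k]u(w).
$$
If $\alpha=1$, then $\eta=0$. Otherwise $\eta=o(1/\ell)$, by \eqref{u} and $k\ge3$.

We claim that, along a subsequence,
\begin{equation}\label{Qlim}
Q\to A\ \text{locally uniformly in }\mathbb C,\qquad |Q(x)|+|Q'(x)|\le Ce^{C|x|},
\end{equation}
where $A$ has at most two zeros in $[0,1]$, all of them simple. If $k$ is constant, then $Q$ is a polynomial of bounded degree. By Remark \ref{limit}, it converges to a non-zero multiple of the polynomial from Lemma \ref{appell}, and the claim follows. If $k\to\infty$, the residue theorem gives, for complex $x$,
$$
Q(x)=-a\sum_{w\in\{\omega,\bar\omega\}}\frac{u(w)e^{wx}}{m'(w)w^{k+1}}+O\big(ar^{-k}e^{r|x|}\big).
$$
Here $\omega\to-i\pi$, $m'(\omega)\to-1/2$ and $|u(\omega)|\to1$. So the claim holds with $A(x)=c\sin(\pi x+\varphi)$ for some real $c\ne0$ and $\varphi$; the bound for $Q'$ follows from Cauchy's inequality.

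Fix $\delta>0$ such that $A$ has no zeros in $(1,1+\delta]$. Put $\chi=\psi$ if $\alpha=1$, and $\chi=\psi+(\alpha/\ell)\psi'$ otherwise. The second term of \eqref{psix} does not contribute to $\chi$:
\begin{equation}\label{chi}
e^{\ell x}\chi(x)=\begin{cases}Q(x),&\alpha=1,\\(1-\alpha)Q(x)+(\alpha/\ell)Q'(x),&\alpha\ne1.\end{cases}
\end{equation}
Thus $e^{\ell x}\chi'(x)/\ell$ converges locally uniformly to a non-zero multiple of $A$. By Hurwitz's theorem, $\chi'$ has at most two zeros in $[0,1+\delta]$. For $\alpha\ne1$ we have
$$
\big(e^{\ell x/\alpha}\psi'\big)'=(\ell/\alpha)e^{\ell x/\alpha}\chi'.
$$
So, for any $\alpha$, the function $\psi'$ has at most three zeros in $[0,1+\delta]$. By Lemma \ref{var}$(iii)$, $\supp\sigma$ has at most one point in $(0,1+\delta]$. On the other hand, $X_\infty$ is Bernoulli with a parameter $\theta\in(0,1)$. Therefore such a point $x_1$ exists, $x_1\to1$, and $\Prob(X=x_1)\to\theta$.

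Now we find the size of $\lambda$. We have $\Prob(X=x_1)=\sigma\{x_1\}e^{-\ell x_1}/Z(\alpha)$ and $\sigma\{x_1\}e^{-\ell x_1/\alpha}\le Z(1)$, whence
$$
\frac{Z(\alpha)}{Z(1)}\,e^{\ell x_1-\ell x_1/\alpha}\le\frac1{\Prob(X=x_1)}=O(1).
$$
So the equalities $\psi(x_1)=\lambda$ and $\psi'(x_1)=0$ take the form
$$
\lambda e^{\ell x_1}=Q(x_1)+o(1/\ell),\qquad Q(x_1)=Q'(x_1)/\ell+o(1/\ell).
$$
The second one shows that $A(1)=0$. This zero is simple, and consequently
\begin{equation}\label{lam}
\lambda\sim A'(1)\,\ell^{-1}e^{-\ell x_1},\qquad A'(1)\ne0.
\end{equation}
In particular, $\lambda\ne0$ and $\supp\sigma\subset(0,\infty)$. If the support contained a point $x_2>1+\delta$, then \eqref{Qlim} and \eqref{chi} would give
$$
|\lambda|=|\chi(x_2)|=O\big(e^{-\ell(1+\delta)}\big),
$$
contrary to \eqref{lam}. Hence $\sigma$ is a spike measure, and this contradiction completes the proof.
\end{proof}

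\begin{remark}
The exceptional set may depend on $\alpha$, and the proof gives no bound for it. We do not know whether it is empty, as it is for $k=2$.
\end{remark}

\section{Robustness of the derivatives near the uniform distribution}\label{sec4}

If the ratios of the probabilities are bounded, then the derivatives are bounded independently of $N$. The best bounds now come from distributions with two different probabilities taken in arbitrary proportions. For $\Delta>0$ and $\theta\in[0,1]$ put
$$
R_\alpha(\theta)=\frac{\log(1-\theta+\theta e^{\alpha\Delta})-\alpha\log(1-\theta+\theta e^{\Delta})}{1-\alpha},
$$
with the value at $\alpha=1$ defined by continuity.

\begin{theorem}\label{robust}
Let $\max_ip_i\le e^\Delta\min_ip_i$. Then, for all $k\ge1$ and $\alpha\ge0$,
$$
\min_{0\le\theta\le1}\partial_\alpha^kR_\alpha(\theta)\le\cH_\alpha^{(k)}(p)\le\max_{0\le\theta\le1}\partial_\alpha^kR_\alpha(\theta),
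$$
and no better bounds hold for all $N$. In particular,
$$
\big|\cH_\alpha^{(k)}(p)\big|\le\frac{\Delta^{k+1}}{k+1}\max_{0\le\theta\le1}|\beta_{k+1}(\theta)|,
$$
where the constant is optimal at $\alpha=1$.
\end{theorem}

\begin{proof}
Let $X=\Delta^{-1}\log(p_I/\min_ip_i)$, where $I$ is uniform on $\{1,\ldots,N\}$, and let $K(w)=\log\E e^{wX}$. Then $0\le X\le1$ and
$$
\cH_\alpha(p)=\log N+\frac{K(\alpha\Delta)-\alpha K(\Delta)}{1-\alpha}.
$$
If $X$ is Bernoulli, the last term is $R_\alpha(\E X)$. Otherwise, by Lemma \ref{mix}, it is an average of the functions $R_\alpha(\theta)$ with respect to a measure that does not depend on $\alpha$. Differentiation under the integral gives the first bounds. Every rational $\theta\in(0,1)$ is realized by a distribution with two different probabilities whose ratio is $e^\Delta$, so these bounds cannot be improved. Finally, by \eqref{Lambda},
$$
\partial_\alpha^kR_\alpha(\theta)=-\Delta^{k+1}\int_0^1s^k\beta_{k+1}\left(\frac{\theta e^{(1+s(\alpha-1))\Delta}}{1-\theta+\theta e^{(1+s(\alpha-1))\Delta}}\right)ds.
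$$
This implies the last bound. At $\alpha=1$ the argument of $\beta_{k+1}$ does not depend on $s$ and takes all values in $[0,1]$, so the constant is optimal.
\end{proof}

\begin{remark}
In \cite[Theorem~3.4]{BM} it is shown that $\log N-\cH_\alpha(p)\to0$ when $p_i=1/N+c_i\varepsilon$, $|c_i|\le1$ and $N\varepsilon\to0$. Under the same assumptions, Theorem \ref{robust} with $\Delta=\log\frac{1+N\varepsilon}{1-N\varepsilon}$ gives $\cH_\alpha^{(k)}(p)=O((N\varepsilon)^{k+1})$ for each $k\ge1$, uniformly in $\alpha$.
\end{remark}

\section{Appendix}

The three lemmas below do not depend on the preceding sections. Here $X$ is a random variable with values in $[0,1]$, $X'$ is its independent copy, and $m(w)=\E e^{wX}$. For $t\in[-\infty,\infty]$ we put $\theta_t=1/(1+e^t)$.

\begin{lemma}\label{mix}
Let $\Prob(0<X<1)>0$. There is a probability measure $\nu$ on $[-\infty,\infty]$ such that
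$$
\log m(w)=\int\log(1-\theta_t+\theta_te^w)\,\nu(dt),\qquad|\im w|<\pi.
$$
Its restriction to $\mathbb R$ has the density
\begin{equation}\label{dens}
\frac{\E\big[(X-X')\sin\big(\pi(X-X')\big)\,e^{t(X+X')}\big]}{2\pi\,|m(t+i\pi)|^2}.
\end{equation}
\end{lemma}

\begin{proof}
For $0<b\le\pi$ we have $\im m(t+ib)=\E e^{tX}\sin bX>0$. So the principal branch $K=\log m$ is analytic near the closed strip $|\im w|\le\pi$, and $0\le\im K\le\pi$ in its upper half. Put $\xi(t)=\pi^{-1}\im K(t+i\pi)$. Then
$$
\xi'(t)=\frac1\pi\im\frac{m'(t+i\pi)}{m(t+i\pi)}
=\frac{\E\big[X\sin\big(\pi(X-X')\big)\,e^{t(X+X')}\big]}{\pi\,|m(t+i\pi)|^2}.
$$
Interchanging $X$ and $X'$, we see that $\xi'$ equals \eqref{dens}. It is non-negative because $|X-X'|\le1$. Let $\nu$ have the density $\xi'$ on $\mathbb R$, the mass $\xi(-\infty)$ at $-\infty$ and the mass $1-\xi(+\infty)$ at $+\infty$.

The function $K_t(w)=\log(1-\theta_t+\theta_te^w)$ is analytic for $|\im w|<\pi$ and is continuous in $(t,w)$. Its imaginary part lies in $[0,\pi]$ in the upper half of the strip. As $w\to s+i\pi$, this imaginary part tends to $\pi$ if $t<s$ and to $0$ if $t>s$. By dominated convergence, $\im\int K_t(w)\,\nu(dt)\to\pi\xi(s)$.

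So $\im\big(K-\int K_t\,\nu(dt)\big)$ is a bounded harmonic function in $0<\im w<\pi$ with zero boundary values. It vanishes by the Phragm\'en--Lindel\"of principle. Hence $K-\int K_t\,\nu(dt)$ is constant, and its value at $w=0$ is zero.
\end{proof}

\begin{lemma}\label{cumul}
Let $n\ge3$, let $\gamma\ne0$ be real, and put $B=\max_{[0,1]}\gamma\beta_n$. Then $B>0$ and $\gamma\kappa_n(X)\le B$. Equality holds only if $X$ is Bernoulli with a parameter in $(0,1)$.
\end{lemma}

\begin{proof}
By \eqref{beta}, $\beta_{n-1}$ is a non-zero polynomial that vanishes at $0$ and $1$. So $\beta_n$ takes both signs in $(0,1)$, and $B>0$. The equation $\gamma\beta_n(\theta)=B$ has finitely many solutions in $[0,1]$, all of them in $(0,1)$. This settles the case of Bernoulli variables. For any other $X$, Lemma \ref{mix} gives
\begin{equation}\label{gap}
B-\gamma\kappa_n(X)=\int\big(B-\gamma\beta_n(\theta_t)\big)\,\nu(dt).
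\end{equation}
The integrand is positive outside a finite subset of $\mathbb R$, and this subset has measure zero. So the integral is positive.
\end{proof}

\begin{lemma}\label{appell}
In the notation of Lemma \ref{cumul}, let $\theta\in(0,1)$ satisfy $\gamma\beta_n(\theta)=B$. Then the only zeros in $[0,1]$ of the polynomial
$$
A(x)=\frac{\partial^n}{\partial w^n}\,\frac{e^{wx}}{1-\theta+\theta e^w}\bigg|_{w=0}
$$
are $0$ and $1$, and both are simple.
\end{lemma}

\begin{proof}
Fix $x\in(0,1)$. Let $X$ be equal to $x$ with probability $\varepsilon$, and be Bernoulli with parameter $\theta$ otherwise. Expanding $\log m$ in $\varepsilon$, we get
$$
\gamma\kappa_n(X)=B+\varepsilon\gamma A(x)+O(\varepsilon^2).
$$
For $0\le t\le1$ we have $|m(t+i\pi)|\le e$. Keeping in \eqref{dens} only the event that exactly one of $X,X'$ equals $x$, we see that on this interval the density is at least
$$
\frac{\varepsilon(1-\varepsilon)}{\pi e^2}\big((1-\theta)x+\theta(1-x)\big)\sin\pi x.
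$$
So \eqref{gap} gives $B-\gamma\kappa_n(X)\ge c\,\varepsilon(1-\varepsilon)\sin\pi x$, where $c>0$ does not depend on $x$ or $\varepsilon$. Letting $\varepsilon\to0$ and using continuity at the endpoints, we obtain
$$
\gamma A(x)\le-c\sin\pi x,\qquad 0\le x\le1.
$$
By the definition of $A$, $(1-\theta)A(0)+\theta A(1)=0$. Hence $A(0)=A(1)=0$. The last inequality shows that these zeros are simple and that there are no others in $[0,1]$.
\end{proof}

\end{document}
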